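\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{aplemma}{Lemma}
\renewcommand{\theaplemma}{A\arabic{aplemma}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}_p}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Cumulants in ICA without moment assumptions]{Third and Fourth Cumulants in Independent Component Analysis without Moment Assumptions}
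\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent components are commonly estimated by optimizing functions of third and fourth sample cumulants. Assuming eight finite moments, Virta, Nordhausen and Oja derived the limiting distributions of such estimates and showed that symmetric projection pursuit and a JADE-type method are asymptotically equivalent. We prove that the projection pursuit estimates need no moments at all. When population cumulants are replaced by those of the latent sample, their expansions hold for arbitrary tails with a remainder of order $o_P(n^{-1/2})$. The classical normal limit therefore holds for any pair of sources with six moments, whatever the tails of the other sources. For the JADE-type method, the equivalence holds under finite moments of order $8/3$, and this order cannot be lowered. A single source with tail index between $2$ and $8/3$ slows down the separation of the light-tailed sources from each other, and one with index below $2$ makes the method inconsistent. The non-normal limits are given explicitly.
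\end{abstract}

\maketitle

\section{Introduction}

This paper studies cumulant-based independent component analysis (ICA) when the population cumulants need not exist. The data are modelled as
\begin{equation}\label{eq:model}
\mathbf{x}_i=\boldsymbol{\mu}+\Om\mathbf{z}_i,\qquad i=1,\dots,n,
\end{equation}
where $\Om\in\mathbb{R}^{p\times p}$ is invertible and the $p$ components of $\mathbf{z}_i$, the \emph{sources}, are independent. One wants to estimate $\Om^{-1}$ up to the order, signs and scales of its rows.

\emph{Projection pursuit} (PP) does this by maximizing an index of non-Gaussianity of univariate projections, either one projection at a time or all at once \citep{Comon,Hyv}. \emph{JADE} \citep{CS} instead diagonalizes a family of cumulant matrices, and \citet{Moreau} extended it to cumulants of several orders. \citet{VNO15} analyzed versions of both approaches that combine third and fourth cumulants. Their main theorems give the first-order expansions and normal limits of the estimates under finite eighth moments. They also show that symmetric PP and the JADE-type estimate share the same expansion when their weights are matched. Eighth moments are assumed in \citet{MTNO} and \citet{VNO16} as well, and slightly more in the high-dimensional theory of \citet{AY}. The limit theorems for FastICA with a general nonlinearity \citep{Ollila,Wei,MNOTV} require, in the case of kurtosis, at least six moments of every source.

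Heavy tails have mostly been handled by changing the estimate. Examples are the methods based on quasi-likelihood \citep{SYM}, characteristic functions \citep{CB}, signed ranks \citep{IP}, Gaussian damping \citep{AGNR15} and robust distance correlation \citep{Leyder}. It is also known that sample moments can remain useful when population moments are infinite. \citet{CB} and \citet{AGNR17} proved results of this kind for whitening, and \citet{SAB} used normalized sample cumulants to separate symmetric stable sources. We know of no published limiting distribution for the cumulant estimates above when some source has fewer than six moments.

We provide such a theory, for the unmodified estimates.
\begin{enumerate}
\item For both PP estimates, the expansions of \citet{VNO15}, written with sample cumulants, hold \emph{without any moment assumption}. The remainder is always $o_P(n^{-1/2})$, although the leading term can be almost as large as $n^{-1/4}$.
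\item The normal limit of an element of the estimate requires six moments of only the two sources that index it. For symmetric PP, if these two sources have finite variances and non-zero excess kurtoses, six moments are also necessary. For arbitrary tails, the law of its error can be estimated by permutations.
\item The JADE-type estimate is consistent under finite variances, and equivalent to symmetric PP under finite moments of order $8/3$. Neither order can be lowered.
\end{enumerate}
Our proofs condition on the marginal order statistics of the sources. This device was used for regression with infinite variance by \citet{LP}, and the permutation moments involved go back to \citet{Hoeffding}. The main difficulty here is that the sample kurtoses can diverge at different rates. The noise that one source causes in the objective function may then exceed the whole signal of another, so the usual argument by uniform convergence is not available.

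Sections \ref{sec:nota} and \ref{sec:model} fix the notation and the model. The PP estimates are treated in Section \ref{sec:uni} and the JADE-type estimate in Section \ref{sec:multi}. Section \ref{sec:comp} compares them under Pareto tails, which shows that the exponents are sharp, and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Notation}\label{sec:nota}

The dimension $p\ge2$ and the weight $\alpha\in[0,1)$ of the third cumulants are fixed. For $\alpha=1$, see Remark \ref{rem:one}. Put $\alpha_3=3\alpha$ and $\alpha_4=4(1-\alpha)$. If the $k$th source has a finite fourth moment, its skewness and excess kurtosis are $\gamma_k$ and $\kappa_k$, and
\[
d_k=\alpha_3\gamma_k^2+\alpha_4\kappa_k^2 .
\]
Otherwise we set $\kappa_k=d_k=\infty$. We call a source \emph{light} if it has mean zero, variance one and a finite sixth moment. For a light source, let
\[
\varphi_k(z)=\alpha_3\gamma_k(z^2-\gamma_kz-1)+\alpha_4\kappa_k\{z^3-(\kappa_k+3)z-\gamma_k\},
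\qquad \zeta_k=\E\varphi_k^2(z_{1k}).
\]

Products of vectors in $\mathbb{R}^n$ are taken elementwise. We write $\av{u}=n^{-1}\sum_iu_i$, $\|u\|_q=\av{|u|^q}^{1/q}$ and $\mathrm{cov}(u,v)=\av{uv}-\av{u}\av{v}$. Matrices carry the Frobenius norm. Let $z_k=(z_{1k},\dots,z_{nk})^T$ and
\[
\tilde z_k=z_k-\av{z_k},\qquad \hat\sigma_k=\|\tilde z_k\|_2,\qquad \xi_k=\tilde z_k/\hat\sigma_k .
\]
The sample cumulants of these standardized sources are
\begin{gather*}
T_{kl}=\av{\xi_k\xi_l},\qquad T_{klm}=\av{\xi_k\xi_l\xi_m},\\
T_{klmq}=\av{\xi_k\xi_l\xi_m\xi_q}-T_{kl}T_{mq}-T_{km}T_{lq}-T_{kq}T_{lm},
\end{gather*}
and $\bS=(T_{kl})$. The leading terms of our expansions are built from
\[
\hat d_k=\alpha_3T_{kkk}^2+\alpha_4T_{kkkk}^2,\qquad
\hat\psi_{kl}=\alpha_3T_{kkk}T_{kkl}+\alpha_4T_{kkkk}T_{kkkl}.
\]
With $b_k=\av{\xi_k^4}$, the remainders are measured by
\[
\rho_k=\frac{\av{\xi_k^6}^{1/2}}{\sqrt n\,b_k},\qquad \rho=\max_k\rho_k,\qquad
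\tau=\max_{k\ne l}\max\left\{(b_k/n)^{1/2},|T_{kkll}|\right\}.
\]
Finally, $\F$ is the $\sigma$-field generated by the $p$ marginal empirical distributions of the sources.

\section{Independent component model}\label{sec:model}

The following two assumptions on \eqref{eq:model} are in force throughout.

\begin{assumption}\label{as:1}
The vectors $\mathbf{z}_i$ are independent and identically distributed, with independent and non-degenerate components.
\end{assumption}

\begin{assumption}\label{as:2}
We have $d_k=0$ for at most one $k$.
\end{assumption}

When fourth moments exist, Assumption \ref{as:2} is the identifiability condition used by \citet{VNO15} for these estimates. A source with an infinite fourth moment never violates it.

All the estimates $\hat\W$ below whiten the data with the sample covariance matrix (with divisor $n$). They are well defined with probability tending to one. Since the sources need not have variances, we measure the error through the \emph{gain matrix}
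\[
\hat\G=(\hat g_{kl})=\hat\W\Om\,\mathrm{diag}(\hat\sigma_1,\dots,\hat\sigma_p),
\qquad \hat\G\bS\hat\G^T=\I .
\]
The $k$th estimated component is $\sum_l\hat g_{kl}\xi_l$. By affine equivariance $\hat\G$ does not depend on $\boldsymbol\mu$ or $\Om$, and for $\Om=\I$ we have $\hat w_{kl}=\hat g_{kl}/\hat\sigma_l$.

It is convenient to define the estimates through their gain matrices. For any $\G$ with $\G\bS\G^T=\I$, let $K_{klm}$ and $K_{klmq}$ be the sample cumulants of the vectors $y_k=\sum_lg_{kl}\xi_l$. Our results hold for every measurable choice of global maximizers. After the maximization, the order and signs of the rows are chosen to minimize $\|\hat\G-\I\|$.

The next lemma is the reason why no moments are needed.

\begin{lemma}\label{lem:rho}
Almost surely, $\hat d_k\to d_k$ for all $k$, and $n^{-1/2}\le\rho=o(n^{-1/4})$. If all sources have finite sixth moments, then $\rho=O(n^{-1/2})$.
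\end{lemma}

\section{Univariate cumulants}\label{sec:uni}

Both PP estimates use the index $\alpha K_{kkk}^2+(1-\alpha)K_{kkkk}^2$. When $y_k$ is rotated towards $y_l$, the derivative of this index is $2\Phi_{kl}$, where
\[
\Phi_{kl}=\alpha_3K_{kkk}K_{kkl}+\alpha_4K_{kkkk}K_{kkkl}.
\]

\subsection{Finding the components one at a time}

\begin{definition}
The deflation-based estimate (D) extracts the components successively. Each maximizes the index among the projections that have unit sample variance and are uncorrelated in the sample with the earlier components.
\end{definition}

Its estimating equations are $\Phi_{kl}=0$ whenever $k$ is extracted before $l$.

\begin{theorem}\label{th:D}
For the deflation-based estimate, $\hat g_{kk}=1+O_P(\rho^2)$. On the event that $k$ is extracted before $l$,
\[
\hat g_{kl}=\frac{\hat\psi_{kl}}{\hat d_k}-T_{kl}+O_P(\rho^2),\qquad
\hat g_{lk}=-\frac{\hat\psi_{kl}}{\hat d_k}+O_P(\rho^2).
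\]
In particular, all remainders are $o_P(n^{-1/2})$.
\end{theorem}

\begin{corollary}\label{cor:D}
Let $\Om=\I$, and let the sources $k$ and $l$ be light, with $\alpha\gamma_k^2+(1-\alpha)\kappa_k^2>\alpha\gamma_l^2+(1-\alpha)\kappa_l^2$. Whatever the tails of the other sources, $\sqrt n(\hat w_{kl},\hat w_{lk})$ has a centered normal limit with variances $\zeta_k/d_k^2$ and $\zeta_k/d_k^2+1$.
\end{corollary}

\subsection{Finding the components jointly}

\begin{definition}
The symmetric estimate (S) maximizes $\sum_k\{\alpha K_{kkk}^2+(1-\alpha)K_{kkkk}^2\}$ subject to $\G\bS\G^T=\I$.
\end{definition}

The estimating equations are now $\Phi_{kl}=\Phi_{lk}$. Define the matrix $\bL$ by
\[
L_{kk}=0,\qquad L_{kl}=\frac{\hat\psi_{kl}-\hat\psi_{lk}-\hat d_kT_{kl}}{\hat d_k+\hat d_l},\quad k\ne l .
\]
Note that $L_{kl}$ is a function of the sources $k$ and $l$ alone. Our main result is the following.

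\begin{theorem}\label{th:S}
Under Assumptions \ref{as:1} and \ref{as:2}, the symmetric estimate satisfies
\[
\hat\G=\I+\bL+O_P(\rho^2)=\I+\bL+o_P(n^{-1/2}),
\]
and $\bL=O_P(\rho)=o_P(n^{-1/4})$.
\end{theorem}

\begin{corollary}\label{cor:S}
Let $\Om=\I$. Whatever the tails of the sources not mentioned, the following hold for the symmetric estimate.

(i) The submatrix of $\sqrt n(\hat\W-\I)$ indexed by the light sources has a centered normal limit, with asymptotic variances
\[
ASV(\hat w_{kk})=\frac{\kappa_k+2}{4},\qquad
ASV(\hat w_{kl})=\frac{\zeta_k+\zeta_l+d_l^2}{(d_k+d_l)^2},\quad k\neq l .
\]

(ii) Let the sources $k\ne l$ have finite variances, and let $\kappa_k$ and $\kappa_l$ be non-zero, possibly infinite. Then $\sqrt n\,\hat w_{kl}=O_P(1)$ if and only if both sources have finite sixth moments.
\end{corollary}

The variances in Corollaries \ref{cor:D} and \ref{cor:S} are those of \citet{VNO15}. For general tails the error need not have a limiting distribution, but its law can still be estimated. Permute the $n$ values of each estimated component uniformly at random, independently over the components. This resampling scheme was proposed for ICA by \citet{MT}. Let $\bL^*$ be the matrix $\bL$ computed from the permuted components in place of $\xi_1,\dots,\xi_p$.

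\begin{theorem}\label{th:perm}
For the symmetric estimate, the Prokhorov distance between the law of $\sqrt n\,\bL^*$ given the data and the law of $\sqrt n(\hat\G-\I)$ given $\F$ tends to zero in probability. Consequently, let $f$ be a real $1$-Lipschitz function, $Y_n=f(\sqrt n(\hat\G-\I))$, and $\hat q_u$ the $u$-quantile of $f(\sqrt n\,\bL^*)$ given the data. For all $u\in(0,1)$ and $\delta>0$,
\[
\limsup_n\Pp(Y_n\le\hat q_u-\delta)\le u\le\liminf_n\Pp(Y_n\le\hat q_u+\delta).
\]
\end{theorem}

The choice $f=\|\cdot\|$ gives a confidence bound for the total error. It requires no knowledge of the tails or of the labelling of the sources.

\section{Multivariate cumulants}\label{sec:multi}

\begin{definition}
The JADE-type estimate (J) maximizes
\[
\alpha_3\sum_{k,i}K_{kki}^2+\alpha_4\sum_{k,i,j}K_{kkij}^2
\]
subject to $\G\bS\G^T=\I$.
\end{definition}

This is the estimate based on all cumulant matrices in \citet{VNO15}, with the weight $3\alpha/(4-\alpha)$ that matches it to the symmetric estimate. The case $\alpha=0$ is JADE. The sums over $i$ and $j$ are invariant under rotations, so the estimating equations are
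\begin{equation}\label{eq:J}
\alpha_3\sum_i(K_{kki}-K_{lli})K_{kli}+\alpha_4\sum_{i,j}(K_{kkij}-K_{llij})K_{klij}=0,\qquad k\ne l .
\end{equation}
In contrast to Section \ref{sec:uni}, the equation for one pair involves all the components, and this has a price.

\begin{theorem}\label{th:J}
If all sources have finite variances, the JADE-type estimate satisfies
\[
\hat\G=\I+\bL+O_P(\rho^2+\tau^2).
\]
If they have finite absolute moments of order $s\in[2,8/3]$, the remainder is $o_P(n^{4/s-2})$.
\end{theorem}

Taking $s=2$ and $s=8/3$ gives the following. Superscripts indicate the estimate.

\begin{corollary}\label{cor:J}
(i) Under finite variances, $\hat\G^J\to_P\I$.

(ii) Under finite moments of order $8/3$, $\sqrt n(\hat\G^J-\hat\G^S)\to_P\mathbf{0}$, and Corollary \ref{cor:S} holds for the JADE-type estimate too.
\end{corollary}

\begin{remark}\label{rem:one}
Let $\alpha=1$, and suppose that the third moments are finite and that at most one skewness is zero. Then the expansions in Theorems \ref{th:D}, \ref{th:S} and \ref{th:J} hold with remainder $o_P(n^{-2/3})$. In this case \citet{VNO15} assume six moments.
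\end{remark}

\section{Comparison of the estimates under Pareto tails}\label{sec:comp}

In this section $\Om=\I$, and we add the following.

\begin{assumption}\label{as:3}
For one index $m$ and some $\theta\in(0,6)$, we have $t^\theta\Pp(\pm z_{1m}>t)\to c_\pm$ as $t\to\infty$, with $c_++c_->0$. This source is standardized if $\theta>2$. All other sources are light.
\end{assumption}

Let $X_1,X_2,\dots$ be the points, in order of decreasing modulus, of a Poisson process on $\mathbb{R}\setminus\{0\}$ whose intensity gives mass $c_\pm t^{-\theta}$ to $\{x:\pm x>t\}$. Independently, let $(Z_{jk})_{k\ne m}$, $j\ge1$, be independent copies of the vector of light sources. Put
\[
V_k=\sum_jX_j^3Z_{jk}
\quad\text{and, for }\theta<4,\quad
M_{kl}=\sum_jX_j^2(Z_{jk}Z_{jl}-\delta_{kl})-\frac{V_kV_l}{\sum_jX_j^4},
\]
where $\delta_{kl}$ is Kronecker's delta. Given $(X_j)$, the series converge in $L^2$. They are series of the type studied by \citet{LWZ}.

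\subsection{Separating a light source from the heavy one}

\begin{theorem}\label{th:parS}
For $l\ne m$, the symmetric estimate satisfies
\begin{align*}
n^{1/\theta}\,\hat w_{lm}&\to_d-V_l\Big/\sum\nolimits_jX_j^4, &&0<\theta<4,\\
n^{1/4}(\log n)\,\hat w_{lm}&\to_d-V_l/(c_++c_-), &&\theta=4,\\
n^{1-3/\theta}\,\hat w_{lm}&\to_d-\alpha_4\kappa_mV_l/(d_l+d_m), &&4<\theta<6 .
\end{align*}
\end{theorem}

The slowest rate occurs at $\theta=4$, which shows that the exponent $1/4$ in Theorem \ref{th:S} is sharp. For $\theta<2$ the rate is faster than $n^{-1/2}$. Such super-efficiency was found for quasi-likelihood estimates by \citet{SYM}.

\subsection{Separating two light sources from each other}

\begin{theorem}\label{th:parJ}
Let $k,l,m$ be distinct, and let the sources $k$ and $l$ have continuous distribution functions. Then
\[
\Delta=\alpha_4(M_{kk}-M_{ll})M_{kl}/(d_k+d_l),
\]
defined for $\theta<4$, is almost surely non-zero, and the following hold.

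(i) If $2<\theta\le8/3$, then $n^{2-4/\theta}(\hat w^J_{kl}-\hat w^S_{kl})\to_d\Delta$.

(ii) If $\theta<2$, then $\Pp(\|\hat\G^J-\I\|\le\eps_n)\to0$ for every sequence $\eps_n\to0$.
\end{theorem}

At $\theta=8/3$ all moments of order below $8/3$ are finite, yet $\sqrt n(\hat w^J_{kl}-\hat w^S_{kl})$ has a non-zero limit. For $2<\theta<8/3$ the error $\hat w^J_{kl}$ has the exact order $n^{4/\theta-2}$, for instance $n^{-2/5}$ when the third source has a $t$ distribution with $5/2$ degrees of freedom. One Cauchy source makes JADE inconsistent. In all these cases $\sqrt n\,\hat w^S_{kl}$ keeps its usual normal limit. Hence neither moment order in Corollary \ref{cor:J} can be lowered when $p\ge3$.

\section{Discussion}\label{sec:disc}

\citet{VNO15} recommended symmetric PP because it matches the accuracy of JADE at a lower computational cost. The present results add a statistical reason. To first order, the error of symmetric PP for a pair of sources is unaffected by the remaining sources, however heavy their tails. The JADE-type estimate has this property under moments of order $8/3$ and can lose it below that order.

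We have kept the dimension fixed and have studied global maximizers, not the algorithms that search for them. The estimate based on compound cumulant matrices was left out, as its asymptotic variances already involve the fourth moments of all sources. No claim of efficiency is made: Theorem \ref{th:parS} shows that tail indices near four are unfavorable for the kurtosis index.

\appendix
\section*{Appendix}

We write $u\lesssim v$ for $u=O(v)$, and $u\asymp v$ if also $v\lesssim u$. The Marcinkiewicz--Zygmund (MZ) law states that if $\E|u|^q<\infty$ for some $q\in(0,2)$, with $\E u=0$ when $q\ge1$, then a sum of $n$ independent copies of $u$ is almost surely $o(n^{1/q})$. Put
\[
h_k=(nb_k)^{-1/4},\qquad \chi_k=n^{-1/4}b_k^{-1/2}\|\xi_k\|_\infty .
\]
We have $1\le b_k\le n$, $b_k^2\le\av{\xi_k^6}\le\|\xi_k\|_\infty^2b_k$ and $\|\xi_k\|_\infty^4\le nb_k$. Hence
\begin{equation}\label{eq:basic}
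n^{-1/2}\le\rho_k\le n^{-1/4}\chi_k\le h_k,\qquad |T_{kkk}|\le b_k^{1/2},\qquad T_{kkkk}=b_k-3 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rho}]
All limits are almost sure. We show that $\hat d_k\to d_k$ and $\chi_k\to0$. If the fourth moment is finite, this follows from the law of large numbers and $\max_i|z_{ik}|=o(n^{1/4})$. Otherwise it suffices to prove $b_k\to\infty$, since $\chi_k\le b_k^{-1/4}$ and $\alpha_4>0$. This is clear when the variance is finite.

When the variance is infinite, $\hat\sigma_k\to\infty$. Indeed, clipping the observations at $\pm r$ can only decrease $\hat\sigma_k$, and the variance of the clipped source diverges with $r$. Let $f_r$ be the fraction of indices with $|z_{ik}|>r$. As $n^{-2}\sum_{i,j}(\xi_{ik}-\xi_{jk})^4=2b_k+6\le8b_k$, the Cauchy--Schwarz inequality gives
\[
2=n^{-2}\sum_{i,j}(\xi_{ik}-\xi_{jk})^2\le4r^2/\hat\sigma_k^2+4(f_rb_k)^{1/2}.
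\]
So $\liminf b_k\ge1/\{4\Pp(|z_{1k}|>r)\}$ for every $r$, and $b_k\to\infty$. The last claim of the lemma is immediate from the definition of $\rho$.
\end{proof}

\subsection*{Reduction to deterministic sequences}

\begin{aplemma}\label{lem:perm}
Let $u_1,\dots,u_s$, $s\ge2$, be fixed vectors with $\av{u_j}=0$, and let $\pi$ denote independent uniform permutations of their elements. Then
\[
\E\av{u_1^\pi\cdots u_s^\pi}^2\le\frac2n\prod_j\av{u_j^2}.
\]
If $v_1,v_2$ are centered and are permuted along with $u_1,u_2$, respectively, then $\E\av{u_1^\pi u_2^\pi}\av{v_1^\pi v_2^\pi}=\av{u_1v_1}\av{u_2v_2}/(n-1)$.
\end{aplemma}

\begin{proof}
For centered vectors $u,v$ permuted together, $\E u^\pi(i)v^\pi(i')$ equals $\av{uv}$ if $i=i'$ and $-\av{uv}/(n-1)$ otherwise. Expand the products and use independence.
\end{proof}

Given $\F$, the vectors $\xi_k$ are independently and uniformly permuted. For distinct $k,l,m,q$ we have $T_{kkl}=\av{(\xi_k^2-1)\xi_l}$ and
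\begin{gather*}
T_{kkkl}=\av{(\xi_k^3-T_{kkk})\xi_l}-3T_{kl},\qquad
T_{kkll}=\av{(\xi_k^2-1)(\xi_l^2-1)}-2T_{kl}^2,\\
T_{kklm}=\av{(\xi_k^2-1)\xi_l\xi_m}-2T_{kl}T_{km}.
\end{gather*}
Lemma \ref{lem:perm} therefore shows that the following bounds hold in probability:
\begin{equation}\label{eq:noise}
\begin{gathered}
|T_{kl}|,|T_{klm}|,|T_{klmq}|\lesssim n^{-1/2},\qquad |T_{kkl}|,|T_{kklm}|\lesssim(b_k/n)^{1/2},\\
|T_{kkll}|\lesssim(b_kb_l/n)^{1/2},\qquad |T_{kkkl}|\lesssim b_k\rho_k .
\end{gathered}
\end{equation}
Call a deterministic sequence of samples, of sizes $n\to\infty$, \emph{regular} if it satisfies \eqref{eq:noise}, if $\chi_k\to0$ for all $k$, and if $\hat d_k\gtrsim1$ for all $k$ except possibly one fixed index, for which $b_k\lesssim1$. By \eqref{eq:basic}, $\hat d_k\asymp b_k^2$ for the non-exceptional indices, and so
\begin{equation}\label{eq:denom}
\hat d_k+\hat d_l\asymp\max(b_k,b_l)^2,\qquad k\ne l .
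\end{equation}
For any $\eta>0$, we can fix the constants and a null sequence bounding the $\chi_k$ so that the random sample meets these requirements with probability at least $1-\eta$ for large $n$. A bound valid along all regular sequences and for all maximizers is uniform over these events, as one sees by selecting nearly worst cases. It therefore yields the corresponding $O_P$ or $o_P$ statement. Further requirements, such as $\tau\to0$, are handled in the same way.

We now fix a regular sequence and write $\G$ for $\hat\G$. Note that
\begin{equation}\label{eq:orth}
\G^T\G=\bS^{-1}=\I+O(n^{-1/2}).
\end{equation}
Let $\bar\tau=0$ for D and S and $\bar\tau=\tau$ for J, and put $t_a=h_a+\bar\tau/b_a$. For J we shall always have $\tau\lesssim1$. Since $b_ah_a^2=(b_a/n)^{1/2}$,
\begin{equation}\label{eq:t}
b_ah_a^4=n^{-1},\quad b_a^{1/2}h_a^2=n^{-1/2},\quad b_a^{1/2}t_a\lesssim1,\quad b_a\rho_at_a\le b_at_a^2\lesssim\tau .
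\end{equation}
A fourth-order multi-index is called \emph{flat} if no index occurs in it more than twice. The flat elements of $T$ are $O(\tau)$. They are also $O(n^{-1/2}\prod b_a^{1/2})$, where the product is over the indices occurring twice. Every other multi-index is, up to order, of the form $aaaa$ or $aaac$ with $c\ne a$.

\subsection*{Localization}

\begin{aplemma}\label{lem:loc}
Consider D, S, or J with $\tau\to0$. Then $\G\to\I$ and
\begin{equation}\label{eq:loc}
|g_{ka}|+|g_{ak}|\lesssim t_a,\qquad k\ne a .
\end{equation}
For D, $\hat d_k\gtrsim\max(b_k,b_l)^2$ if $k$ is extracted before $l$. For J, \eqref{eq:loc} also holds if $\tau\lesssim1$, $\G\to\I$, one $b_m$ diverges and the other $b_k$ are bounded.
\end{aplemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the claims hold after a fixed signed permutation of the rows. We may thus assume that $\G$ converges to an orthogonal matrix $\U=(u_{ka})$ and that the order of extraction and the order of the $b_a$ are fixed. We may also assume that $T_{aaa}/b_c$ and $T_{aaaa}/b_c$ converge whenever $b_a\le b_c$. By \eqref{eq:orth},
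\begin{equation}\label{eq:rowcol}
u_{aa}=1\quad\Longrightarrow\quad\max_{k\ne a}|g_{ak}|\lesssim\max_{k\ne a}|g_{ka}|+n^{-1/2}.
\end{equation}

Starting from $H=\emptyset$, we enlarge a set $H$ of indices, with complement $R$, so that every $a\in H$ satisfies
\[
u_{aa}=1,\qquad |g_{ka}|\lesssim t_a\ \ (k\ne a),\qquad b_a\gtrsim b_c\ \ (c\in R).
\]
For D, the rows in $H$ are those extracted first. When $R$ is empty, \eqref{eq:loc} follows from \eqref{eq:rowcol}. Let
\[
B=\max_{a\in R}b_a,\qquad h=(nB)^{-1/4},\qquad t=h+\bar\tau/B .
\]
Then $t\to0$, and $t_a\lesssim t$ for $a\in H$. If $R=\{m\}$, we can add $m$ to $H$ after a sign change, by \eqref{eq:rowcol}. So let $|R|\ge2$, and for $a\in R$ put
\[
\gamma_a^\circ=\lim T_{aaa}/B,\qquad\kappa_a^\circ=\lim T_{aaaa}/B,\qquad
D_a=\alpha_3(\gamma_a^\circ)^2+\alpha_4(\kappa_a^\circ)^2 .
\]
By \eqref{eq:denom}, some $D_a$ is positive.

\emph{Step 1: the sources in $H$ are negligible.} Call a bounded sequence of vectors $v\in\mathbb{R}^p$ \emph{admissible} if $|v_a|\lesssim t_a$ for $a\in H$. Bounded linear combinations of the rows of $\G$ in $R$ are admissible. Viewing $T$ as a multilinear form, we claim that for $r=3,4$,
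\begin{equation}\label{eq:diag}
T(v^1,\dots,v^r)=\sum_{a\in R}v_a^1\cdots v_a^r\,T_{a\cdots a}+O(Bt).
\end{equation}
For D and S we require all the arguments to be admissible. For J we require this of $v^1$ and $v^2$ only, and the others are merely bounded.

The terms $aaac$ and $aac$ with $a\in R$ are $O(b_ah_a)=O(Bh)$. Third-order terms with distinct indices are $O(n^{-1/2})=O(h)$. The remaining terms are bounded with \eqref{eq:t}. For D and S and $a\in H$, the terms $aaaa$ and $aaac$ are $O(b_ah_a^4)=O(1/n)$, and the terms $aaa$ and $aac$ are $O(b_a^{1/2}h_a^3)=O(h)$. A flat term is $O(Bn^{-1/2})=O(Bh)$, since a repeated index $a\in H$ contributes a factor $b_a^{1/2}h_a^2\le1$. For J, the flat terms are $O(\tau)$. For $a\in H$, the terms $aaaa$ and $aaa$ are $O(b_at_a^2)=O(\tau)$. In the terms $aaac$ and $aac$ the index $a$ occupies one of the first two positions, so they are $O(b_a\rho_at_a)=O(\tau)$. This proves \eqref{eq:diag}.

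\emph{Step 2: identification.} Rotate the rows in $R$ by a fixed orthogonal matrix. This preserves the constraint, and it does not change the part of the objective function that belongs to the rows $k\in H$. By \eqref{eq:diag}, a row with limit $u\in\mathbb{R}^R$ contributes $B^2\{F(u)+o(1)\}$, where
\[
F(u)=\alpha\Big(\sum_au_a^3\gamma_a^\circ\Big)^2+(1-\alpha)\Big(\sum_au_a^4\kappa_a^\circ\Big)^2
\]
for D and S, and $F(u)=\sum_au_a^4D_a$ for J. Let $F_a$ be the value of $F$ at the $a$th basis vector, so that $F_a>0$ if and only if $D_a>0$. As in \citet{VNO15}, the Cauchy--Schwarz inequality gives $F(u)\le\sum_au_a^4F_a$ for unit vectors $u$.

For S and J, the block $(u_{ka})_{k,a\in R}$ maximizes the sum of $F$ over the rows among orthogonal matrices. Hence $\sum_aF_a\le\sum_aF_a\sum_ku_{ka}^4$, and every column with $D_a>0$ is a signed basis vector. Let $N=\{a\in R:D_a>0\}$. For D, the limit of the next row to be extracted maximizes $F$. It is therefore a signed basis vector, with an index $m$ that maximizes $F_m$, and we let $N=\{m\}$. Here $D_m>0$ proves the claim on $\hat d_m$. In all cases, after a signed permutation of the rows in $R$, we have $u_{mm}=1$ and $b_m\asymp B$ for $m\in N$.

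\emph{Step 3: the rate.} Let $\eps=\max\{|g_{km}|:m\in N,\ k\ne m\}$, so that $\eps\to0$. We show that $\eps\lesssim t$. For $k\in H$, \eqref{eq:rowcol} gives $|g_{km}|\lesssim t$. Let $m\in N$ and $k\in R\setminus\{m\}$. By \eqref{eq:rowcol}, $|g_{ma}g_{ka}|\lesssim\eps+t$ for all $a\in R$.

Every product in the estimating equation of $(m,k)$ has a factor $K_{mk\cdot}$ or $K_{mk\cdot\cdot}$. By \eqref{eq:diag}, this factor is a linear combination of the $g_{ma}g_{ka}$, $a\in R$, up to $O(Bt)$. After dividing the equation by $B^2$, we may therefore replace all the coefficients of the $g_{ma}g_{ka}$ by their limits, at a cost of $o(\eps)+O(t)$. For D this gives $D_mg_{km}=o(\eps)+O(t)$. For S and J we have $\alpha_3\gamma_a^\circ=\alpha_4\kappa_a^\circ=0$ on $R\setminus N$, and we get
\[
D_mg_{km}-D_kg_{mk}=o(\eps)+O(t).
\]
If $k\notin N$, then $D_k=0$. If $k\in N$, then \eqref{eq:orth} gives $g_{mk}=-g_{km}+o(\eps)+O(t)$. Thus always $g_{km}=o(\eps)+O(t)$, and $\eps\lesssim t$. We can now add $N$ to $H$, which completes the induction.

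For the last claim, it remains to consider subsequences with $\tau\asymp1$. The first round of the induction still has $t\to0$ and $N=\{m\}$, so it gives \eqref{eq:loc} for $a=m$. For $a\ne m$ we have $t_a\asymp1$, and there is nothing to prove.
\end{proof}

\subsection*{Expansion}

Suppose now that $\G\to\I$ and that \eqref{eq:loc} holds. Write
\[
(E_{kl})=\G-\I,\qquad\eps=\max_{k,l}|E_{kl}|,\qquad e=\eps+\rho .
\]
The constraint $\G\bS\G^T=\I$ gives
\begin{equation}\label{eq:white}
E_{kk}=O(e^2),\qquad E_{kl}+E_{lk}=-T_{kl}+O(e^2),\quad k\ne l .
\end{equation}
We expand
\[
K_{k_1\cdots k_r}=\sum_{a_1,\dots,a_r}g_{k_1a_1}\cdots g_{k_ra_r}T_{a_1\cdots a_r}.
\]
A position with $a_i\ne k_i$ is a \emph{mismatch}, and it contributes a factor that is both $O(\eps)$ and $O(t_{a_i})$. An \emph{$a$-term} is a term in which $a$ occurs at least $r-1$ times among $a_1,\dots,a_r$. Let $a$ occur $j$ times among $k_1,\dots,k_r$. Then the term $a\cdots a$ has $r-j$ mismatches with index $a$. Every other $a$-term has at least $r-1-j$ of them, and the bound on its element of $T$ contains the factor $\rho_a$. With \eqref{eq:t}, this gives the following rules.
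\begin{enumerate}
\item[(C1)] For $r=4$, the $a$-terms are $O(b_ae^{4-j})$. For D and S they are $O(1/n)$ if $j=0$. For J they are $O(\tau)$ if $j=2$ and $O(\tau e)$ if $j\le1$.
\item[(C2)] A flat term is $O(\tau)$, and it is $O(\tau e)$ if it has a mismatch. For D and S, if all $k_i\in\{k,l\}$, a flat term with a mismatch is $O(\max(b_k,b_l)e^2)$.
\item[(C3)] For $r=3$, the $a$-terms are $O(b_a^{1/2}e^{3-j})$, and they are $O(e^{2-j})$ if $j\le1$. A term with distinct indices is $O(e)$, and it is $O(e^2)$ if it has a mismatch.
\end{enumerate}
For the last claim of (C2), note that a repeated index $a\notin\{k,l\}$ contributes $b_a^{1/2}h_a^2=n^{-1/2}\le e$. If there is no such index, the mismatch contributes $\eps$.

\begin{aplemma}\label{lem:exp}
Let $k\ne l$ and $B=\max(b_k,b_l)$. Then
\begin{equation}\label{eq:Phi}
\Phi_{kl}=\hat\psi_{kl}+\hat d_kE_{lk}+O\{B^2e(e+\bar\tau)\}.
\end{equation}
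For J, moreover,
\begin{equation}\label{eq:EJ}
E_{kl}=L_{kl}+\frac{\alpha_4Q_{kl}}{\hat d_k+\hat d_l}+O\{e(e+\tau)\},
\end{equation}
where
\[
Q_{kl}=\sum_{(i,j)\ne(k,k),(l,l)}(K_{kkij}-K_{llij})K_{klij}=O(Be\tau+\tau^2).
\]
\end{aplemma}

\begin{proof}
Consider $K_{kkkl}$. Its terms with indices $(k,k,k,l)$ and $(k,k,k,k)$ add up to $T_{kkkl}+E_{lk}T_{kkkk}+O(Be^2)$. Its other $k$-terms have a mismatch and are $O(B\rho\eps)$. Rules (C1) and (C2) cover the rest. Arguing in the same way for the other elements, we obtain
\begin{equation}\label{eq:K}
\begin{aligned}
K_{kkkk}&=T_{kkkk}+O(Be),&K_{kkkl}&=T_{kkkl}+E_{lk}T_{kkkk}+O\{Be(e+\bar\tau)\},\\
K_{kkk}&=T_{kkk}+O(Be),&K_{kkl}&=T_{kkl}+E_{lk}T_{kkk}+O(Be^2).
\end{aligned}
\end{equation}
In particular $K_{kkkl}$ and $K_{kkl}$ are $O(Be)$, and multiplication gives \eqref{eq:Phi}.

The left-hand side of \eqref{eq:J} equals
\[
\Phi_{kl}-\Phi_{lk}+\alpha_4Q_{kl}+\alpha_4K_{kkll}(K_{klll}-K_{kkkl})+\alpha_3\sum_{i\ne k,l}(K_{kki}-K_{lli})K_{kli}.
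\]
By (C1) and (C2), the flat elements of $K$ are $O(\tau)$, and $K_{kkki}=O(Be)$ for $i\ne k$, and similarly for $l$. This gives the bound on $Q_{kl}$ and shows that the next term is $O(Be\tau)$. By (C3), the last sum is $O(Be^2)$. Now insert \eqref{eq:Phi} and \eqref{eq:white}, and use \eqref{eq:denom}.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{th:D} and \ref{th:S}]
By \eqref{eq:noise}, $\hat\psi_{kl}=O(B^2\rho)$, so $\bL=O(\rho)$. For S, insert \eqref{eq:Phi} and \eqref{eq:white} in $\Phi_{kl}=\Phi_{lk}$. By \eqref{eq:denom}, this gives $E_{kl}=L_{kl}+O(e^2)$. For D, with $k$ extracted before $l$, the equation $\Phi_{kl}=0$ and the bound $\hat d_k\gtrsim B^2$ give $E_{lk}=-\hat\psi_{kl}/\hat d_k+O(e^2)$, and $E_{kl}$ follows from \eqref{eq:white}. In both cases $\eps\lesssim\rho+e^2$. Since $e\to0$, we get $e\lesssim\rho$.
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{cor:D} and \ref{cor:S}]
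Let $k$ and $l$ be light. Expanding the powers of $\tilde z_k$ shows that, up to $o_P(n^{-1/2})$, the cumulants $T_{kl}$, $T_{kkl}$ and $T_{kkkl}$ equal $\av{z_kz_l}$, $\av{(z_k^2-1)z_l}$ and $\av{(z_k^3-3z_k-\gamma_k)z_l}$. Hence, up to errors of the same order,
\begin{gather*}
\hat\psi_{kl}=\av{\varphi_k(z_k)z_l}+d_k\av{z_kz_l},\qquad \hat w_{kk}-1=-\tfrac12\av{z_k^2-1},\\
(d_k+d_l)L_{kl}=\av{\varphi_k(z_k)z_l}-\av{\varphi_l(z_l)z_k}-d_l\av{z_kz_l}.
\end{gather*}
The three averages in the last line are uncorrelated, because $\E\varphi_k(z_{1k})z_{1k}=0$. The central limit theorem now gives Corollary \ref{cor:S}(i) and, after standardizing the two sources, the sufficiency in (ii). It also gives Corollary \ref{cor:D}, where Step 2 of Lemma \ref{lem:loc} shows that $k$ is extracted before $l$ with probability tending to one.

For the necessity in (ii), suppose that one of the two sixth moments is infinite. Put $A_k=\alpha_4T_{kkkk}/(\hat d_k+\hat d_l)$ and define $A_l$ likewise, so that $|A_k|b_k$ and $|A_l|b_l$ are bounded. By \eqref{eq:noise},
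\[
L_{kl}=A_k\av{\xi_k^3\xi_l}-A_l\av{\xi_l^3\xi_k}+O_P(n^{-1/2}).
\]
Since the variances are finite, almost surely
\begin{equation}\label{eq:ui}
\lim_{r\to\infty}\limsup_n\av{\xi_a^2\,1(|\xi_a|>r)}=0,\qquad a=k,l .
\end{equation}
We claim that $\nu=\max_{a=k,l}|A_a|\,\|\xi_a^3\|_2\to\infty$ almost surely. If both fourth moments are finite, this holds because $A_k$ and $A_l$ have non-zero limits. Otherwise $B\to\infty$. For the index $a$ with $b_a=B$ we have $|A_a|\asymp1/B$, and the claim follows from \eqref{eq:ui} and
\[
B\le r^2+\|\xi_a^3\|_2\av{\xi_a^2\,1(|\xi_a|>r)}^{1/2}.
\]

Let $u_a=A_a(\xi_a^3-T_{aaa})/\nu$ and $Y=\sqrt n(\av{u_k\xi_l}-\av{u_l\xi_k})$, so that $\sqrt nL_{kl}=\nu Y+O_P(1)$. We have $\max_a\av{u_a^2}\to1$ and $\av{u_a\xi_a}\to0$. Lemma \ref{lem:perm} thus gives $\liminf\E(Y^2|\F)\ge1$.

Moreover, the conditional laws of $Y^2$ are uniformly integrable. To see this, split $\xi_l$ in $\sqrt n\av{u_k\xi_l}$ according to whether $|\xi_l|>r$. The first part has a small conditional second moment, by Lemma \ref{lem:perm} and \eqref{eq:ui}. The second has conditional fourth moment $O(r^4)$. Indeed, expand the fourth power and group the terms by the pattern of equal indices. Since $u_k$ is centered, the sum of products of its elements over each pattern is a fixed linear combination of $n\av{u_k^4}$ and $n^2\av{u_k^2}^2$, and so is $O(n^2)$. The same applies to $\av{u_l\xi_k}$.

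It follows that $\liminf\Pp(|Y|>1/2\,|\,\F)>0$ almost surely. By Fatou's lemma, $\liminf\Pp(|Y|>1/2)>0$. As $\nu\to\infty$, the sequence $\sqrt nL_{kl}$ is not bounded in probability, and by Theorem \ref{th:S} neither is $\sqrt n\,\hat w_{kl}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:perm}]
Apply to $\xi_k$ the same random permutation as to $y_k$, and let $\bL^\pi$ be the resulting value of $\bL$. The law of $\bL^\pi$ given the data is the law of $\bL$ given $\F$. By Theorem \ref{th:S}, it suffices to show that $\bL^*-\bL^\pi=o_P(n^{-1/2})$ along regular sequences, where the probability refers to the permutations.

By \eqref{eq:orth} and \eqref{eq:loc}, $|E_{ka}|\lesssim h_a$ for all $k$ and $a$, including $k=a$. Since $h_a\|\xi_a\|_4=n^{-1/4}$, we have $\|y_k-\xi_k\|_4\lesssim n^{-1/4}$, and so $\|y_k-\xi_k\|_\infty\lesssim1$. H\"older's inequality gives
\[
\|y_k^2-\xi_k^2\|_2\lesssim(b_k/n)^{1/4},\qquad
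\|y_k^3-\xi_k^3\|_2\lesssim(b_k/n)^{1/4}\|\xi_k\|_\infty=\chi_kb_k^{3/4}.
\]
By Lemma \ref{lem:perm}, for $k\ne l$ the permuted versions of $\av{y_k^ry_l}$ and $\av{\xi_k^r\xi_l}$ differ by
\[
O_P\big\{n^{-1/2}(\|y_k^r-\xi_k^r\|_2+n^{-1/4}\|\xi_k^r\|_2)\big\}.
\]
This is $o_P(n^{-1/2})$ for $r=1$. It is $o_P(b_kn^{-1/2})$ for $r=2,3$, as $\|\xi_k^3\|_2=\sqrt nb_k\rho_k=o(n^{1/4}b_k)$. By \eqref{eq:denom}, these differences change $L_{kl}$ by $o_P(n^{-1/2})$. The marginal cumulants are unaffected by the permutations and differ by $O(B\rho)$, by \eqref{eq:K}. This changes $L_{kl}$ by $O_P(\rho^2)$, and the first claim follows.

Let $q_u$ be the $u$-quantile of $Y_n$ given $\F$, and let $0<\eta<\min(\delta,u,1-u)$. When the Prokhorov distance is less than $\eta$, we have $q_{u-\eta}-\eta\le\hat q_u\le q_{u+\eta}+\eta$. Since $\Pp(Y_n\le q_{u-\eta})\ge u-\eta$ and $\Pp(Y_n<q_{u+\eta})\le u+\eta$, the second claim follows on letting $\eta\to0$.
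\end{proof}

\begin{proof}[Proof of Theorem \ref{th:J}]
Let the moments of order $s\in[2,8/3]$ be finite. The MZ law with $q=s/4$ gives $b_k/n=o(n^{4/s-2})$. Next, $T_{kkll}=\mathrm{cov}(\xi_k^2,\xi_l^2)-2T_{kl}^2$. The first term is a linear combination, with bounded coefficients, of $\mathrm{cov}(z_k^i,z_l^j)$ for $i,j\in\{1,2\}$. These are $o(n^{2/s-1})$ by independence and the MZ law with $q=s/2$. Thus $\tau=o_P(n^{2/s-1})$, and Lemma \ref{lem:loc} applies.

By \eqref{eq:white} and \eqref{eq:EJ}, $\G=\I+\bL+O(e^2+\tau^2)$. Hence $e\lesssim\rho+\tau^2$, and the remainder is $O(\rho^2+\tau^2)$. Finally, $\rho^2=o(n^{-1/2})=o(n^{4/s-2})$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:one}]
For $\alpha=1$ the fourth-order cumulants play no role. Replace them by zeros, and redefine $b_k=1$, $\tau=n^{-1/2}$ and $\rho_k=(\av{\xi_k^4}/n)^{1/2}$. The MZ law gives $\rho=o(n^{-1/3})$. Apart from multilinearity, Lemmas \ref{lem:loc} and \ref{lem:exp} use only \eqref{eq:denom}, the bounds $n^{-1/2}\le\rho_k\le h_k$, $|T_{kkk}|\lesssim b_k^{1/2}$ and $|T_{kkkk}|\lesssim b_k$, and \eqref{eq:noise} with the weaker bound $|T_{kkl}|\lesssim b_k^{1/2}\rho_k$. All of these hold in probability with the new definitions. The expansions thus hold with remainder $O_P(\rho^2)$.
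\end{proof}

\subsection*{Pareto tails}

\begin{aplemma}\label{lem:pois}
Under Assumption \ref{as:3}, let $q>\max(\theta,1)$, let $r>\theta/2$ be an integer, and let $f$ be a centered, square integrable function of the light sources. Jointly for finitely many such choices,
\[
n^{1-q/\theta}\av{|\tilde z_m|^q}\to_d\sum_j|X_j|^q,\qquad
n^{1-r/\theta}\,\mathrm{cov}(\tilde z_m^r,f)\to_d\sum_jX_j^rf(Z_j).
\]
\end{aplemma}

\begin{proof}
The point process of the $n^{-1/\theta}z_{im}$ converges to that of the $X_j$ \citep[Proposition 3.21]{Resnick}. Also,
\[
\E\sum_i|n^{-1/\theta}z_{im}|^q\,1(|z_{im}|\le\delta n^{1/\theta})\lesssim\delta^{q-\theta}.
\]
So $n^{-1/\theta}z_m$, arranged by decreasing modulus and padded with zeros, converges in law to $(X_j)$ in $\ell^q$. Centering moves it by $n^{1/q-1/\theta}|\av{z_m}|$, which tends to zero. For $\theta>1$ this is clear, and for $\theta\le1$ it follows from the MZ law with an exponent slightly below $\theta$. Denote the centered sequence by $v_n$.

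The correspondingly rearranged light sources are i.i.d.\ and independent of $v_n$. By Skorokhod's representation, applied with the smallest exponent needed, we may take them to be the $Z_j$ and assume that $v_n\to(X_j)$ almost surely in $\ell^q$ and $\ell^{2r}$. Then $v_n^r\to(X_j^r)$ in $\ell^2$, so $\sum_jv_{nj}^rf(Z_j)$ converges in conditional $L^2$. Convergence in $\ell^2$ also gives $\sum_{j\le n}|v_{nj}|^r=o(\sqrt n)$. Since $\av{f}=O_P(n^{-1/2})$, subtracting $\av{f}$ from $f$ has no effect in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:parS}]
By Theorem \ref{th:S} and \eqref{eq:noise},
\[
\hat g_{lm}=-\frac{\alpha_4T_{mmmm}}{\hat d_l+\hat d_m}\av{\xi_m^3\xi_l}+O_P(n^{-1/2}/b_m)+o_P(n^{-1/2}).
\]
Lemma \ref{lem:pois} gives $n^{1-3/\theta}\av{\tilde z_m^3\xi_l}\to_dV_l$, which settles the case $4<\theta<6$. For $\theta\le4$ we have $b_m\to\infty$, and so
\[
\hat w_{lm}=-\{1+o_P(1)\}\frac{\av{\tilde z_m^3\xi_l}}{\av{\tilde z_m^4}}+o_P\{(\sqrt n\,\hat\sigma_m)^{-1}\}.
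\]
For $\theta<4$, the last term is $o_P(n^{-1/\theta})$ because $\sqrt n\,\hat\sigma_m\ge\|\tilde z_m\|_\infty$, and Lemma \ref{lem:pois} applies. For $\theta=4$, the last term is $o_P(n^{-1/2})$. Truncating $z_{im}^4$ at $n\log n$ and using Chebyshev's inequality then gives $\av{\tilde z_m^4}/\log n\to_Pc_++c_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:parJ}]
Write $b=b_m$ and $h=h_m$. Consider regular sequences with $b\gtrsim n^{1/2}$, with $b_a\lesssim1$ for $a\ne m$, and with $\G=\G^J\to\I$. Then
\[
n^{-1/4}\lesssim\tau\asymp bh^2\le1,\qquad t_m\asymp h,\qquad bh\to\infty,\qquad\rho=o(\tau).
\]
Lemma \ref{lem:loc} gives \eqref{eq:loc}, so Lemma \ref{lem:exp} applies. Also $e=o(\tau)$. Along subsequences with $\tau\to0$ this follows from $e\lesssim\rho+\tau^2$, and along those with $\tau\asymp1$ it follows from $e\to0$.

First we find $E_{am}$ for $a\ne m$. In equation \eqref{eq:J} for the pair $(m,a)$, the fourth-order term with $i=j=m$ is $\alpha_4b\{1+o(1)\}K_{mmma}$. All other terms are $O(b)$. Indeed, third-order elements of $K$ are $O(b^{1/2})$, fourth-order elements are $O(b)$, and $K_{maij}=O(1)$ for $(i,j)\ne(m,m)$ by (C1) and (C2). Thus $K_{mmma}=O(1)$. On the other hand, expansion gives
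\[
K_{mmma}=T_{mmma}+E_{am}T_{mmmm}+O(bh\eps)+O(1).
\]
Since $bh\to\infty$, it follows that $E_{am}=-T_{mmma}/T_{mmmm}+o(h)$.

For $a,c\ne m$, possibly equal, collecting the $m$-terms of $K_{mmac}$ now gives
\begin{align*}
K_{mmac}&=T_{mmac}+E_{am}T_{mmmc}+E_{cm}T_{mmma}+E_{am}E_{cm}T_{mmmm}+o(\tau)\\
&=N_{ac}+o(\tau),\qquad\text{where }N_{ac}=T_{mmac}-T_{mmma}T_{mmmc}/T_{mmmm}.
\end{align*}
In the terms of $Q_{kl}$ with $(i,j)\ne(m,m)$, we have $K_{klij}=O(e)$ by \eqref{eq:noise}, (C1) and (C2), and the other factor is $O(e+\tau)$. These terms are therefore $o(\tau^2)$, and \eqref{eq:EJ} becomes
\begin{equation}\label{eq:second}
E_{kl}=L_{kl}+\frac{\alpha_4(N_{kk}-N_{ll})N_{kl}}{\hat d_k+\hat d_l}+o(\tau^2).
\end{equation}

We return to random samples. In both cases of the theorem, the conditions on $b_1,\dots,b_p$ hold in probability by Lemma \ref{lem:pois}. We have $T_{mmac}=\mathrm{cov}(\xi_m^2,\xi_a\xi_c)+O_P(1/n)$ and $T_{mmma}=\mathrm{cov}(\xi_m^3,\xi_a)+O_P(n^{-1/2})$. The same lemma thus gives, jointly in $a$ and $c$,
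\[
\hat\sigma_m^2n^{1-2/\theta}N_{ac}\to_dM_{ac}.
\]
Given all the other variables, $(M_{kk}-M_{ll})M_{kl}$ is a polynomial in $(Z_{1k},Z_{1l})$ whose part of degree four is
\[
X_1^4\Big(1-X_1^4\Big/\sum\nolimits_jX_j^4\Big)^2(Z_{1k}^2-Z_{1l}^2)Z_{1k}Z_{1l}.
\]
A non-zero polynomial in independent variables without atoms is almost surely non-zero, so $\Delta\ne0$ almost surely.

In case (i), $\hat\G^J\to_P\I$ by Theorem \ref{th:J}, all $\hat\sigma_a\to1$, and $\tau^2=O_P(n^{4/\theta-2})$. The claim follows from \eqref{eq:second} and $\hat g^S_{kl}=L_{kl}+o_P(n^{-1/2})$. In case (ii), $\hat\sigma_m^2n^{1-2/\theta}\to_d\sum_jX_j^2$ jointly with the limits above. The middle term of \eqref{eq:second} therefore converges in law to $\Delta/(\sum_jX_j^2)^2$, which has no atom at zero. On the event $\|\hat\G^J-\I\|\le\eps_n$, however, \eqref{eq:second} forces this term to be $o_P(1)$. The probability of the event must thus tend to zero.
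\end{proof}

\end{document}
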